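# A RANDOMIZED SIMPLEX METHOD WITH POLYNOMIALLY MANY PIVOTS FOR CROSS-FREE SYSTEMS

Claude

*Autonomous unpublished manuscript*

We show that the parametric simplex method, with a random auxiliary objective function and a suitable lexicographic rule, solves every linear program in Schrijver's cross-free scheme in an expected number of $O(n^6\log n)$ pivots. Here $n$ is the number of variables, the system has rank $n$, and a feasible starting basis is given. Degenerate pivots are counted, the objective value never decreases, and the bound is independent of the number of constraints and of the numerical data. Each pivot uses one ratio test, whose cost is not included. The result covers submodular flows and lattice polyhedra, and the same bound holds for Edmonds' matching constraints. The proof also shows that a pointed polyhedron whose integer constraint matrix has all $n\times n$ subdeterminants at most $\Delta$ in absolute value has diameter $O(n^2\Delta\log(2n\Delta))$.

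*Key words:* Simplex Method, Cross-Free Family, Total Dual Integrality, Submodular Flows, Lattice Polyhedra, Matchings, Diameter of Polyhedra.

## 1. Introduction

Consider a linear program

$$\max\{cx \mid Ax\le b\} \tag{1}$$

with $n$ variables and possibly exponentially many constraints. Schrijver [20] gave a scheme for proving such systems totally dual integral. It contains the submodular flows of Edmonds and Giles [12] and the lattice polyhedra of Hoffman and Schwartz [16]. His proof takes a lexicographically extreme dual optimum and shows that its support is cross-free, and hence totally unimodular. He asked whether the algorithms known for special cases extend to the whole scheme, and whether the scheme extends to matchings.

We treat the algorithmic side of both questions. The lexicographic choice in Schrijver's proof can be read as a rule for resolving degeneracy. Under this rule the simplex method meets only cross-free bases, and one classical pivot rule then needs polynomially many pivots in expectation. The argument does not require total unimodularity, but only small entries in the simplex tableaux. In that form it applies to matchings as well.

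Orlin [18] gave a polynomial primal simplex method for network flows. Barahona and Cunningham [2] gave a simplex method for submodular flows, but we know of no published polynomial bound on the number of pivots there, or for lattice polyhedra. For $0,1$ polytopes, Black, De Loera, Kafer and Sanità [3] bound the number of nondegenerate pivots. Kukharenko and Sanità [17] bound sequences of degenerate pivots when an improving direction is known. Chandrasekaran, Végh and Vempala [6] gave a polynomial cutting plane method for perfect matchings.

The work closest to ours concerns well-conditioned matrices: see Dyer and Frieze [10], Bonifas et al. [4], Brunsch, Großwendt and Röglin [5], Eisenbrand and Vempala [13], and especially Dadush and Hähnle [8]. Our comparison of a normal cone with a translate of itself is adapted from [8] and [10]. The best bounds known to us, both from [8], compare with ours as follows.

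| | [8] | here |
|---|---|---|
| Diameter, totally unimodular $A$ | $O(n^3\log n)$ | $O(n^2\log n)$ |
| Diameter, subdeterminants at most $\Delta$ | $O(n^3\Delta^2\log(2n\Delta))$ | $O(n^2\Delta\log(2n\Delta))$ |
| Expected pivots, totally unimodular $A$, objective may decrease | $O(n^4\log n)$ | $O(n^3\log n)$ |
| Expected pivots, totally unimodular $A$, objective never decreases | – | $O(n^4\log n)$ |

The bound $O(n^3\log n)$ on pivots uses a random vector from the convex hull of the origin and the rows of $A$.

## 2. Short pivot sequences from small tableaux

Let $A$ have rank $n\ge2$ and rows $a_1,\dots,a_m$, and let $Ax\le b$ be solvable. Objective functions are row vectors, and logarithms are to the base 2. A *basis* is a set $B$ of $n$ row indices for which $A_B$ is nonsingular. The columns of $A_B^{-1}$ are denoted by $g_j$ $(j\in B)$.

A *perturbation* is a vector $b(\varepsilon)$ of polynomials with $b(0)=b$ such that, for all small $\varepsilon>0$, the system $Ax\le b(\varepsilon)$ is solvable and no solution has more than $n$ tight rows. A basis is *feasible* if $A_B^{-1}b_B(\varepsilon)$ solves this system for all small $\varepsilon>0$.

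A *pivot* releases a row $j\in B$ and moves in direction $-g_j$ until another row becomes tight. Finding that row is the *ratio test*. It compares polynomials in $\varepsilon$ lexicographically (cf. [9]). If $cg_j<0$ and no row becomes tight, then (1) is unbounded. If $B$ is feasible and $cg_j\ge0$ for all $j\in B$, then $A_B^{-1}b_B$ and $cA_B^{-1}$ are optimal primal and dual solutions of (1).

Suppose that a perturbation and numbers $\kappa,\Delta\geq1$ are given such that:

> for each feasible basis $B$ and each $j\in B$, the entries of $Ag_j$ are at most $\kappa$ in absolute value and have a common denominator at most $\Delta$. **(2)**

Nothing is required of the other bases. Put $L:=\log(2n\kappa\Delta)\cdot\log(2\Delta)$.

Given a feasible basis $B_0$, we use the parametric rule of Gass and Saaty [14] with a random start:

> (a) choose $\lambda_i$ $(i\in B_0)$ independently and uniformly from $[0,1]$, and put $w:=\sum_{i\in B_0}\lambda_ia_i$;
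> (b) as long as the current basis $B$ has a row $j$ with $cg_j<0$, release such a row for which $wg_j/(-cg_j)$ is smallest. **(3)**

**Theorem 1.** *If* (2) *holds, then for every $c$ and every feasible basis $B_0$, rule* (3) *solves* (1) *in an expected number of $O(n^4\kappa^2L)$ pivots. The objective value never decreases.*

**Theorem 2.** *Suppose that* (2) *holds.*

(i) *Any two feasible bases are connected by at most $4n^2\kappa\,(2+\log(n\kappa\Delta))$ pivots. This number also bounds the diameter of the polyhedron $\{x\mid Ax\le b\}$.*

(ii) *Given a feasible basis and a vector drawn uniformly from the convex hull of $0,a_1,\dots,a_m$, two parametric runs solve* (1) *in an expected number of $O(n^3\kappa L)$ pivots. The objective value may decrease in the first run.*

**Remark.** For $\kappa=\Delta=1$, part (i) is best possible up to the logarithm. Take the $n$-dimensional permutohedron in $\mathbb R^{n+1}$ and eliminate one variable. It is a simple polytope satisfying (2) with $\kappa=\Delta=1$, and its diameter is $n(n+1)/2$.

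Both theorems follow from two lemmas. We state the first for an arbitrary pointed polyhedron $P\subseteq\mathbb R^n$.

For each vertex $v$ of $P$ and each edge at $v$, bounded or not, choose a vector $g$ such that the edge leaves $v$ in direction $-g$. Let $G_v$ be the set of these vectors, and let $G:=\bigcup_vG_v$. The cones

$$N_v:=\{u\mid ug\ge0\text{ for all }g\in G_v\} \tag{4}$$

have disjoint nonempty interiors, and their union $\Sigma$ is convex. Choose vectors $s_v$ with $s_vg\ge1$ for all $g\in G_v$.

Fix $c$, take $w\in\Sigma$, and follow the ray $w+tc$ $(t\ge0)$. For almost all $w$, the ray starts in the interior of a cone and misses all faces of codimension two. Indeed, the $w$ whose line meets a given such face lie in a hyperplane.

Whenever the ray leaves $N_v$, it does so through a facet $\{u\mid ug=0\}$ with $g\in G_v$ and $cg<0$. We then move along the edge with direction $-g$, which increases $cx$. The resulting *shadow path* of $(w,c)$ ends in a vertex maximizing $cx$, or in an unbounded edge.

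Let $\nu(c)$ be the number of integers $k$ such that $2^{k-1}<|cg|\le2^k$ for some $g\in G$.

**Lemma 1.** *Let $Q\subseteq\Sigma$ be a convex body, and let $\rho,\sigma>0$ be such that:*

> (a) $|ug|\le\sigma$ *for all $u\in Q$ and $g\in G$;*
> (b) *for each $\eta>0$ there is a measurable $Q_\eta\subseteq Q$ with $\operatorname{vol}Q_\eta\ge(1-\rho\eta)\operatorname{vol}Q$ and $Q_\eta+\eta s_v\subseteq Q$ for all vertices $v$.* **(5)**

*If $w$ is uniform in $Q$, then the expected length of the shadow path of $(w,c)$ is at most $2\rho\sigma\nu(c)$.*

**Proof.** Call $u$ *$\eta$-shallow* if $u\in N_v$ and $ug<\eta$ for some $v$ and some $g\in G_v$. We first show that for each fixed vector $d$,

$$\Pr(w+d\text{ is }\eta\text{-shallow})\le\rho\eta. \tag{6}$$

Translate the interior of each $N_v$ by $\eta s_v$. Each of these interiors is mapped into itself, so the resulting map is injective and preserves volume. No point of its image is $\eta$-shallow. By (5)(b), it sends almost all of $(Q_\eta+d)\cap\Sigma$ into $(Q+d)\cap\Sigma$. So the shallow points of $Q+d$ have volume at most

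$$\operatorname{vol}((Q+d)\cap\Sigma)-\operatorname{vol}((Q_\eta+d)\cap\Sigma)\le\rho\eta\operatorname{vol}Q,$$

which proves (6).

For $t\ge0$, let $\mu(t)$ be the largest value of $|cg|$ with $g\in G$ and $t|cg|\le\sigma$, or zero if there is none. The function $\mu$ is nonincreasing. A value $|cg|\in(2^{k-1},2^k]$ is admitted only when $t\le\sigma/2^{k-1}$. Hence

$$\int_0^\infty\mu(t)\,dt\le2\sigma\nu(c). \tag{7}$$

Let $\delta>0$, and suppose that the ray leaves a cone during the interval $[t_0,t_0+\delta)$. Consider the first such exit, say from $N_v$ at time $t$ through the facet belonging to $g$. Then $t|cg|=|wg|\le\sigma$, so $0<|cg|\le\mu(t_0)$. Moreover $w+t_0c\in N_v$, and

$$(w+t_0c)g=(t-t_0)|cg|<\delta\mu(t_0).$$

So $w+t_0c$ is $\delta\mu(t_0)$-shallow. By (6), the interval contains an exit with probability at most $\rho\delta\mu(t_0)$.

The expected number of intervals $[i\delta,(i+1)\delta)$, $i=0,1,\dots$, that contain an exit is therefore at most

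$$\rho\delta\sum_{i\ge0}\mu(i\delta)\le\rho\delta\mu(0)+2\rho\sigma\nu(c).$$

Almost surely the exits occur at finitely many distinct times. Letting $\delta\to0$ and applying Fatou's lemma gives the result. □

The second lemma is a version of an observation of Goemans (see Radzik [19]).

**Lemma 2.** *Suppose that each $g\in G$ has the form $z/q$, where $1\le q\le\Delta$ and $z$ is an integer vector with entries at most $K\geq1$ in absolute value. Then $\nu(c)=O(n\log(2nK)\log(2\Delta))$ for every real vector $c$.*

**Proof.** Let $r:=\lceil\log\Delta\rceil+2$ and $M:=\lceil\nu(c)/r\rceil$. Take every $r$-th of the integers counted by $\nu(c)$. This gives vectors $z_i/q_i\in G$ $(i=1,\dots,M)$ with

$$|cz_{i+1}|/q_{i+1}>2\Delta\,|cz_i|/q_i>0.$$

So $|cz_{i+1}|>2|cz_i|$, and the $2^M$ subset sums of $z_1,\dots,z_M$ are distinct. They are integer vectors with entries at most $MK$ in absolute value. Hence $2^M\le(2MK+1)^n$, which gives $M=O(n\log(2nK))$. □

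**Proof of Theorem 1.** Let $P:=\{x\mid Ax\le b(\varepsilon)\}$ for a small $\varepsilon>0$. Its vertices correspond to the feasible bases. For a feasible basis $B$, take $G_B:=\{g_j\mid j\in B\}$ and $s_B:=\sum_{i\in B}a_i$, so that $s_Bg_j=1$. The set $\Sigma$ is the cone generated by the rows of $A$.

The vector $w$ in (3)(a) lies in $N_{B_0}$. For $cg_j<0$, the number $wg_j/(-cg_j)$ is the time at which the ray reaches the hyperplane $ug_j=0$. So rule (3) follows the shadow path of $(w,c)$. In particular $cx$ increases for $\varepsilon>0$, and hence does not decrease for $\varepsilon=0$.

The vector $w$ is uniform in

$$Q:=\Big\{\sum_{i\in B_0}\lambda_ia_i\;\Big|\;0\le\lambda_i\le1\Big\}.$$

By (2), condition (5)(a) holds with $\sigma=n\kappa$. The $\lambda$-coordinates of $s_B$ are the entries of $s_BA_{B_0}^{-1}$, and by (2) these are at most $n\kappa$ in absolute value. Let $Q_\eta$ be given by $n\kappa\eta\le\lambda_i\le1-n\kappa\eta$. Then (5)(b) holds with $\rho=2n^2\kappa$. So the expected number of pivots is at most $4n^3\kappa^2\nu(c)$.

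Finally, $cg=(cA_{B_0}^{-1})(A_{B_0}g)$. By (2), Lemma 2 applies to the vectors $A_{B_0}g$, with $K=\kappa\Delta$. This gives $\nu(c)=O(nL)$. □

**Proof of Theorem 2.** Keep $P$, $G_B$ and $s_B$, and now let $Q$ be the convex hull of $0,a_1,\dots,a_m$. By (2), condition (5)(a) holds with $\sigma=\kappa$.

For $n\eta\le1$ put $Q_\eta:=(1-n\eta)Q$, and otherwise put $Q_\eta:=\emptyset$. Since $s_B/n\in Q$ and $Q$ is convex, $Q_\eta+\eta s_B\subseteq Q$. As $(1-n\eta)^n\ge1-n^2\eta$ for $n\eta\le1$, condition (5)(b) holds with $\rho=n^2$.

Let $w$ be uniform in $Q$, and let $B$ be a feasible basis. Since $s_B$ is interior to $N_B$, the shadow path of $(w,s_B)$ ends in $B$. By (2), all nonzero values $|s_Bg|$ lie between $1/\Delta$ and $n\kappa$. So $\nu(s_B)\le2+\log(n\kappa\Delta)$, and this path has expected length at most

$$2n^2\kappa\,(2+\log(n\kappa\Delta)). \tag{8}$$

For two feasible bases and the same $w$, the two paths start in the same basis. Joining them proves the first statement of (i).

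Each vertex of $\{x\mid Ax\le b\}$ equals $A_B^{-1}b_B$ for some feasible basis $B$. To see this, take an objective function maximized only at that vertex, and an optimal basis of the perturbed problem. Two bases differing by a pivot share $n-1$ independent rows, so their vertices are equal or adjacent. This proves the second statement of (i).

For (ii), first follow the objective functions $s_{B_0}+tw$ $(t\ge0)$. This traverses the shadow path of $(w,s_{B_0})$ backwards, in expected length at most (8). Then follow the shadow path of $(w,c)$. By Lemmas 1 and 2, its expected length is at most $2n^2\kappa\,\nu(c)=O(n^3\kappa L)$. □

## 3. Applications

In the first three applications the task is to find a perturbation satisfying (2). The fourth uses the lemmas directly.

**I. Bounded subdeterminants.** Let $A$ be an integer matrix of rank $n$ whose $n\times n$ subdeterminants are at most $\Delta$ in absolute value. Take $b_i(\varepsilon):=b_i+\varepsilon^i$. By Cramer's rule, each entry of $Ag_j$ is, up to sign, zero or an $n\times n$ subdeterminant divided by $\det A_B$. So (2) holds with $\kappa=\Delta$, and we obtain:

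**Corollary 1.** *For such a matrix $A$, each nonempty polyhedron $\{x\mid Ax\le b\}$ has diameter $O(n^2\Delta\log(2n\Delta))$. If $A$ is totally unimodular, the diameter is $O(n^2\log n)$, rule* (3) *makes $O(n^4\log n)$ pivots in expectation, and the method of Theorem* 2(ii) *makes $O(n^3\log n)$.*

**II. Cross-free systems.** Subsets $S,T$ of a finite set $V$ *cross* if $S\setminus T$, $T\setminus S$, $S\cap T$ and $V\setminus(S\cup T)$ are all nonempty. A family without crossing pairs is *cross-free*.

Let $\mathscr C=\{S_1,\dots,S_t\}$ be a family of subsets of $V$. Let $f:\mathscr C\to\mathbb R$ and $h:\mathscr C\to\{0,\pm1\}^n$, and let $l,u\in(\mathbb R\cup\{\pm\infty\})^n$. Consider the system

$$l\le x\le u,\qquad h(S)x\le f(S)\quad(S\in\mathscr C), \tag{9}$$

under the following conditions:

> (a) for each cross-free subfamily of $\mathscr C$, the matrix with rows $h(S)$ is totally unimodular;
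> (b) if $S_i$ and $S_k$ cross and $i<k$, there are indices $i'<i$ and $k'$ such that
> $$(h(S_i)+h(S_k)-h(S_{i'})-h(S_{k'}))x\le f(S_i)+f(S_k)-f(S_{i'})-f(S_{k'})$$
> whenever $l\le x\le u$. **(10)**

Schrijver [20] shows that his axioms imply (10), if $\mathscr C$ is listed so that subsets precede supersets. Condition (a) is the weaker axiom by which he also includes the scheme of Grishuhin [15], and (b) is the variant he attributes to Hassin. Thus (10) covers all thirteen applications in [20], among them directed cut coverings, kernel systems, polymatroidal flows, submodular flows and lattice polyhedra.

**Corollary 2.** *Let* (9) *be solvable, have rank $n$ and satisfy* (10). *Then there is a perturbation for which the sets in each feasible basis are cross-free. From any feasible basis, rule* (3) *makes an expected number of $O(n^6\log n)$ pivots. If the optimum is finite, the final basis gives optimal primal and dual solutions, which are integral when the data are. The polyhedron determined by* (9) *has diameter $O(n^3\log n)$.*

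**Proof.** Let rows $1,\dots,t$ belong to $S_1,\dots,S_t$, and let the remaining rows be the finite bounds. Put

$$b_i(\varepsilon):=b_i+\varepsilon-\varepsilon^{i+1}\quad(i\le t),\qquad b_i(\varepsilon):=b_i+\varepsilon^{i+1}\quad(i>t). \tag{11}$$

This relaxes every row, so the system remains solvable.

Suppose that some $n+1$ rows are simultaneously tight for arbitrarily small $\varepsilon>0$. A linear dependence among them forces the same combination of the $b_i(\varepsilon)$ to vanish identically. This is impossible, as $\varepsilon^{i+1}$ occurs only in row $i$. So (11) is a perturbation.

Let $x$ solve the perturbed system, and let $r_i:=b_i(\varepsilon)-a_ix\ge0$. Suppose that $r_i=r_k=0$ for crossing sets $S_i,S_k$ with $i<k$, and take $i',k'$ as in (10)(b). The point $x$ is within distance $O(\varepsilon^{t+2})$ of the box $l\le x\le u$. So (10)(b) gives

$$r_{i'}+r_{k'}\le\varepsilon^{i+1}+\varepsilon^{k+1}-\varepsilon^{i'+1}-\varepsilon^{k'+1}+O(\varepsilon^{t+2}). \tag{12}$$

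Since $i'<i<k\le t$, the right hand side is negative for small $\varepsilon$. This is a contradiction.

So the sets in a feasible basis $B$ are cross-free. By (10)(a), and since adding signed unit rows preserves total unimodularity, $A_B$ is totally unimodular. Hence $A_B^{-1}$ has entries $0,\pm1$, and so has $A$. Therefore (2) holds with $\kappa=n$ and $\Delta=1$. Now apply Theorems 1 and 2. □

Any solution of (9) also solves the perturbed system. So a starting basis can be reached from any solution by at most $n$ line searches.

If the polyhedron is bounded, then $\Sigma=\mathbb R^n$. The proof of Theorem 2(ii) then works with $Q=[-1,1]^n$ and $\sigma=n$. This gives $O(n^4\log n)$ pivots, at the price of monotonicity.

**III. Matchings.** Let $(V,E)$ be a graph without loops or isolated vertices, and let $n:=|E|$. Write $\delta(v)$ for the set of edges at $v$, and $E[U]$ for the set of edges inside $U$. Edmonds' system [11] is

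$$x\ge0,\qquad x(\delta(v))\le1\quad(v\in V),\qquad x(E[U])\le\lfloor|U|/2\rfloor\quad(|U|\ge3\text{ odd}). \tag{13}$$

**Corollary 3.** *System* (13) *has a perturbation satisfying* (2) *with $\kappa=8|V|+2$ and $\Delta=2$. So, starting from $x=0$, rule* (3) *solves the weighted matching problem in an expected number of $O(n^4|V|^2\log n)$ pivots, which is $O(n^6\log n)$.*

The structure of dual solutions used below is classical in matching theory (cf. [1, 6]). What we need is that one fixed perturbation enforces it at every feasible basis.

**Proof.** Subtract $\varepsilon$ from the right hand side of each degree constraint. Subtract $\varepsilon^2(|U|^2-1)$ from that of each odd set $U$. Then add $\varepsilon^{i+2}$ to row $i$, for every $i$. As in II, this is a perturbation. The nonnegativity constraints form a feasible basis.

Let $B$ be any feasible basis. The dual equations for a weight vector $d$ are

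$$y_u+y_v+\sum_{U\supseteq\{u,v\}}z_U-r_e=d_e\qquad(e=uv\in E). \tag{14}$$

Take $d=s_B$, and let $(y,z,r)$ be the solution which equals 1 on the rows in $B$ and 0 elsewhere. It is dual optimal for all small $\varepsilon>0$. So among all nonnegative solutions of (14) it

$$\text{first minimizes }\sum_v y_v+\sum_U\lfloor|U|/2\rfloor z_U,\quad\text{then maximizes }\sum_v y_v,\quad\text{then maximizes }\sum_U(|U|^2-1)z_U. \tag{15}$$

Put $\mathscr L:=\{U\mid z_U>0\}$, $T:=\{e\mid r_e=0\}$ and $Z:=\{v\mid y_v=0\}$. In the changes below, $\alpha>0$ is small, $r$ is adjusted to preserve (14), and changes of $z$ on singletons are omitted.

*The family $\mathscr L$ is laminar.* Suppose that $U,W\in\mathscr L$ intersect and that neither contains the other. Decrease $z_U$ and $z_W$ by $\alpha$.

- If $|U\cap W|$ is odd, increase $z_{U\cap W}$ and $z_{U\cup W}$ by $\alpha$. This preserves the first two sums in (15) and increases the third.
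- If $|U\cap W|$ is even, increase $z_{U\setminus W}$, $z_{W\setminus U}$ and all $y_v$ with $v\in U\cap W$ by $\alpha$. This preserves the first sum and increases the second.

In neither case does any $r_e$ decrease. Both cases contradict (15).

For $U\in\mathscr L$, define a graph $H_U$. Its nodes are the maximal members of $\mathscr L$ properly contained in $U$, together with the remaining vertices of $U$ as singletons. Its edges are the edges of $T$ joining different nodes. The number of nodes is odd and at least three.

*Deleting any node of $H_U$ leaves a graph with a perfect matching.* Otherwise Tutte's theorem gives a nonempty set $R$ of nodes such that $H_U-R$ has $k\ge|R|+1$ odd components. By repeatedly moving a node of an even component into $R$, we may assume that there are no even components. Make the following changes:

- decrease $z_U$ by $\alpha$;
- for each $W\in R$, decrease $z_W$ by $\alpha$ and increase $y_v$ by $\alpha$ for all $v\in W$;
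- for each component of $H_U-R$, increase $z$ by $\alpha$ on the union of its nodes.

Now $r_e$ decreases only on edges joining different components. These edges are not in $T$, so the solution remains nonnegative. The first sum in (15) changes by $\alpha(|R|+1-k)/2\le0$, and the second increases. This again contradicts (15).

It follows by induction on $|U|$ that for each $U\in\mathscr L$ and $v\in U$ there is a matching $M_{U,v}\subseteq T\cap E[U]$ which covers $U\setminus\{v\}$ and has exactly $\lfloor|W|/2\rfloor$ edges inside each $W\in\mathscr L$ with $W\subseteq U$. Indeed, take a perfect matching of $H_U$ minus the node containing $v$, and complete it inside each node.

Now let $d$ be any row of (13), so that $d\in\{0,\pm1\}^E$. From here on, let $(y,z,r)$ be the unique solution of (14) supported on $B$, without sign restrictions. Its entries are the numbers $dg_j$ that we have to bound.

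Let $U$ be maximal in $\mathscr L$. Summing (14) over $M_{U,v}$ gives

$$d(M_{U,v})=\sum_{p\in U}y_p-y_v+\sum_{W\subseteq U}\lfloor|W|/2\rfloor z_W. \tag{16}$$

Hence for $u,v\in U$, the difference $y_u-y_v$ is an integer of absolute value at most $|U|-1$.

Let $H$ be the graph whose nodes are the maximal members of $\mathscr L$ and the remaining vertices of $V$, and whose edges are the edges of $T$ joining different nodes. Each component of $H$ contains an odd circuit or a vertex of $Z$. For suppose that a component is bipartite and avoids $Z$. Increase $y$ by 1 on all vertices in one colour class and decrease it by 1 on the other. Change $z$ by $-2$ and $+2$, respectively, on the nodes of these classes that belong to $\mathscr L$. After adjusting $r$ outside $T$, we have a second solution of (14) supported on $B$, which is impossible.

Each edge $e=uv$ of $H$ satisfies $y_u+y_v=d_e$. With (16), this shows that the values of $y$ on one component agree, up to sign and up to integers of absolute value at most $|V|$. Going round an odd circuit gives a vertex $u$ for which $2y_u$ is an integer of absolute value at most $|V|$. A vertex of $Z$ has this property too. So every $y_v$ is half-integral, and $|y_v|\le2|V|$.

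Finally, let $U\in\mathscr L$, and let $e=uv$ be an edge of $H_U$. Then

$$\sum_{W\supseteq U}z_W=d_e-y_u-y_v,$$

which is half-integral and at most $4|V|+1$ in absolute value. Each $z_U$ is such a sum or a difference of two of them. The sum over $z$ in (14) is such a sum or zero. So all $z_U$ and $r_e$ are half-integral and at most $8|V|+2$ in absolute value. This proves (2). □

**IV. Box-totally dual integral polyhedra.** A polyhedron is *box-TDI* if it is determined by a system that remains totally dual integral when arbitrary rational bounds on the variables are added. We use two known facts. Such a polyhedron can be described by a matrix with entries $0,\pm1$ (Edmonds and Giles; see [21, Chapter 22]). Each of its edges is parallel to a vector with entries $0,\pm1$ (Chervet, Grappe and Robert [7]).

**Corollary 4.** *Let $P\subseteq\mathbb R^n$ be a pointed box-TDI polyhedron on which $cx$ is bounded from above. From each vertex there is a path of $O(n^6\log n)$ edges to an optimal vertex, along which $cx$ strictly increases.*

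**Proof.** Choose all $g\in G$ with entries $0,\pm1$. Let $s_v$ be the sum of $n$ independent rows with entries $0,\pm1$ that are tight at $v$. For $g\in G_v$, the products of these rows with $g$ are nonnegative integers, not all zero. So $s_vg\ge1$.

For the starting vertex $v_0$, take $Q:=ns_{v_0}+[-1,1]^n$, which is contained in $N_{v_0}$. All entries of the $s_v$ are at most $n$ in absolute value. So (5) holds with $\sigma=n^3+n$ and $\rho=n^2$. Lemmas 1 and 2 give the result. □

Unlike the previous corollaries, this one counts edges and says nothing about degenerate pivots.

## 4. Some final remarks

Our bounds count pivots. The ratio test is the only access to the constraints outside the basis, and its cost depends on how they are presented. For an explicitly listed system it takes polynomially many arithmetic operations. For a family $\mathscr C$ given implicitly it is a minimization over $\mathscr C$, and we claim no general time bound for it. So Schrijver's algorithmic question is answered here relative to the lexicographic ratio test. Likewise, Corollary 3 brings matchings under the same pivot bound, but gives no new proof of their total dual integrality.

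Once the perturbations in II and III are available, the method of [8] also gives polynomial bounds for those systems. It changes the objective function along the way and does not guarantee monotonicity. Theorem 1 needs only a single run of the classical parametric rule. The gain in Theorem 2 comes from drawing $w$ from the convex hull of the origin and the rows, instead of from a spherically symmetric distribution.

Real random numbers are not needed in (3). Each comparison of two ratios is decided by the sign of a nonzero linear form in $\lambda$, and there are at most $\Delta^2(2\kappa\Delta+1)^{2n}$ such forms. Rounding the $\lambda_i$ to $k$ binary digits changes the sign of a given form with probability at most $2n2^{-k}$. So $k=O(n\log(2n\kappa\Delta))$ digits give the same path with probability at least $0.99$.

Two problems remain. Is there a deterministic pivot rule with a polynomial bound under (2) alone? And do the matching forest constraints, also mentioned in [20], have a perturbation satisfying (2) with polynomial $\kappa$ and $\Delta$?
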